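\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{ruleA}[theorem]{Step-size rule}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{\textbf{A Short Convergence Proof for the Parameter-Free Adaptive
Reflected Gradient Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Shehu proved that a filtered reflected gradient method for monotone Lipschitz
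variational inequalities converges weakly under a step-size rule that does not
use the Lipschitz constant $L$. We give a short, self-contained proof that
follows the points at which the operator is evaluated instead of the iterates.
Up to summable perturbations these points obey a forward--reflected--backward
recursion, and a one-line identity takes care of the constraint. The resulting
energy dissipates exactly the quantity that the step-size rule controls, so
there are no weights to tune. The same proof enlarges the range of the
safeguard constant from $\varkappa\le\frac16$ to $\varkappa<\frac12$ and covers
every constant step $\lambda<\frac1{2L}$ on unbounded sets. It also applies to
monotone inclusions, for which $\frac12$ is optimal.
\end{abstract}

\section{Introduction}

\subsection{The problem and the method}
Let $C$ be a nonempty closed convex set in a real Hilbert space $\HH$, and let
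$B\colon\HH\to\HH$ be monotone and $L$-Lipschitz. We seek a point of
\[
S:=\{z\in C:\ \inner{B(z)}{x-z}\ge0\ \text{ for all }x\in C\}.
\]
The method of Shehu \cite{shehu} starts from $u_0=x_0\in C$ and computes
\begin{equation}\label{eq:scheme}
\begin{aligned}
x_{k+1}&=P_C\bigl(x_k-\lambda_kB(u_k)\bigr) &&(k\ge0),\\
u_k&=x_k+(1-\beta_k)(x_k-x_{k-1})+\beta_k(x_k-u_{k-1}) &&(k\ge1).
\end{aligned}
\end{equation}
The \emph{filter} $(\beta_k)$ is summable, and $\beta_k\equiv0$ gives the
reflected gradient method of Malitsky \cite{malitsky}. The steps come from
Rule~\ref{rule:main} below, which keeps the product of $\lambda_k$ and the
latest secant slope of $B$ at most a constant $\varkappa$. The main theorem of
\cite{shehu} is its Theorem~8.5. It states that if $0\le\beta_k\le\frac14$ and
$0<\varkappa\le\frac16$, then for every initial step $(x_k)$ converges weakly
to a point of $S$, while $x_{k+1}-x_k\to0$ and $u_k-x_k\to0$.

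Our approach is easiest to see for $\beta_k\equiv0$ and a constant step. Write
the projection step as $x_{k+1}=x_k-\lambda(B(u_k)+n_{k+1})$, with $n_{k+1}$
normal to $C$ at $x_{k+1}$. Twice this equation minus the preceding one is
\begin{equation}\label{eq:idea}
u_{k+1}=u_k-\lambda\bigl(2B(u_k)-B(u_{k-1})\bigr)-\lambda(2n_{k+1}-n_k).
\end{equation}
If $2n_{k+1}-n_k$ were normal to $C$ at $u_{k+1}$, this would be the
forward--reflected--backward method of Malitsky and Tam \cite{malitskytam},
which has a very short analysis. In general $u_{k+1}$ is not even in $C$.
However, that analysis needs just one inequality from the normal vector, and
$2n_{k+1}-n_k$ satisfies it up to a term that telescopes
(Lemma~\ref{lem:reflect}).

\subsection{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item \textbf{A proof with nothing to tune.} Theorem~\ref{thm:main} contains
\cite[Theorem~8.5]{shehu}. The original proof balances three dissipation terms
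by a choice of six auxiliary weights. Here the only numerical condition is
$\frac12-2\varkappa^2>0$, and the filter and the variation of the steps are
absorbed together in one error term.
\item \textbf{A larger range from the same argument.} We allow
$\varkappa<\frac12$ and $0\le\beta_k\le1$. Constant steps $\lambda<\frac1{2L}$
are included. This settles the question of \cite[Remark~5.6]{shehu}, which asks
for the range $\lambda<(\sqrt2-1)/L$ when $C$ is unbounded.
\item \textbf{Monotone inclusions.} The projection can be replaced by any
resolvent (Corollary~\ref{cor:incl}), and the bound $\frac12$ then matches a
known counterexample.
\end{enumerate}

\subsection{Related work}
For $\beta_k\equiv0$ and a constant step, Malitsky \cite{malitsky} proved
convergence when $\lambda L<\sqrt2-1$; the proof in \cite{shehu} extends his
argument. Cevher and V\~u \cite{cevhervu} obtained the same range for
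inclusions. Like us, they use monotonicity of the set-valued operator at
consecutive iterates. Unfiltered reflected methods with variable steps and one
projection per iteration were studied by Maing\'e and Gobinddass
\cite{mainge} and by Yang and Liu \cite{yangliu}; the latter method already
needs no knowledge of $L$.

The constant $\frac12$ also has precedents. Chang, Li and Yang
\cite[Section~1.1]{chang} report that the range $\lambda L<\frac12$ is known
for the unfiltered constant-step method through special properties of
projections (their reference~5, which we have not consulted). They leave the
proximal case open. Accelerated variants reach this range for inclusions
\cite{bot,li}, and Shehu \cite{shehusharp} showed that the plain method for
inclusions can fail at $\lambda L=\frac12$.

The quadratic part of our energy is a minor variant of that of Malitsky and Tam
\cite{malitskytam}, written in terms of a corrected point in the manner of
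Tseng \cite{tseng}. Reading $x_k$ as an average of the evaluation points is a
device found in \cite[Lemma~3.1]{chang}. Rule~\ref{rule:main} and
Proposition~\ref{prop:rule} come from \cite{shehu}, and the last step of our
proof is the classical argument of Minty and Opial \cite{minty,opial}. What we
add is the use of \eqref{eq:idea} and Lemma~\ref{lem:reflect} to transfer the
Malitsky--Tam energy to the reflected method for nonlinear $B$.

\medskip\noindent\emph{Organization.}
Sections~\ref{sec:prelim}--\ref{sec:main} contain the complete proof.
Section~\ref{sec:ext} treats inclusions, and Section~\ref{sec:discussion}
compares the proof with the original one.

\section{Preliminaries}\label{sec:prelim}
\begin{assumption}\label{ass:main}
The operator $B$ is monotone and $L$-Lipschitz on $\HH$ for some $L>0$, and
$S\ne\varnothing$.
\end{assumption}

For $x\in C$ let $N_C(x):=\{n:\inner{n}{y-x}\le0\text{ for all }y\in C\}$ be the
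normal cone. We use three elementary facts: $p-P_Cp\in N_C(P_Cp)$ for all
$p\in\HH$; $-B(z)\in N_C(z)$ for $z\in S$; and $N_C$ is monotone, that is,
$\inner{n'-n}{x'-x}\ge0$ for $n\in N_C(x)$ and $n'\in N_C(x')$.

\begin{lemma}[reflecting a monotone pair]\label{lem:reflect}
If $a,a',p,p'\in\HH$ satisfy $\inner{a'-a}{p'-p}\ge0$, then
\[
\inner{2a'-a}{2p'-p}\ \ge\ 2\inner{a'}{p'}-\inner{a}{p}.
\]
\end{lemma}
\begin{proof}
The left side minus the right side equals $2\inner{a'-a}{p'-p}$.
\end{proof}

\section{The step-size rule}\label{sec:rule}
\begin{ruleA}[{\cite[Rule~8.1]{shehu}}]\label{rule:main}
Choose $\lambda_0>0$, $\varkappa>0$ and a summable sequence $\omega_k\ge0$. For
$k\ge0$ put
\[
\lambda_{k+1}=\min\bigl\{\lambda_0,\ (1+\omega_k)\lambda_k,\
\varkappa/\ell_k\bigr\},\qquad
\ell_k:=\frac{\|B(u_{k+1})-B(u_k)\|}{\|u_{k+1}-u_k\|},
\]
with the conventions $0/0=0$ and $\varkappa/0=+\infty$.
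\end{ruleA}

\begin{proposition}[properties of the steps]\label{prop:rule}
Under Assumption~\ref{ass:main}, the steps of Rule~\ref{rule:main} satisfy
\begin{gather}
\inf_k\lambda_k>0,\qquad \sum_k|\lambda_{k+1}-\lambda_k|<\infty,\label{eq:bv}\\
\lambda_k\|B(u_k)-B(u_{k-1})\|\le\varkappa\|u_k-u_{k-1}\|\qquad(k\ge1).
\label{eq:secant}
\end{gather}
\end{proposition}
\begin{proof}
The third entry of the minimum gives \eqref{eq:secant}. Since $\ell_k\le L$,
induction gives $\min\{\lambda_0,\varkappa/L\}\le\lambda_k\le\lambda_0$. The
increases of $(\lambda_k)$ total at most $\lambda_0\sum_k\omega_k$. Since
$\lambda_k>0$, the decreases total at most $\lambda_0$ more than that.
\end{proof}

\section{Main result and proof}\label{sec:main}
\begin{theorem}[weak convergence]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\beta_k\in[0,1]$ be summable.
Suppose that the steps in \eqref{eq:scheme} satisfy \eqref{eq:bv} and
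\eqref{eq:secant} with $0<\varkappa<\frac12$. Then $x_{k+1}-x_k\to0$,
$u_k-x_k\to0$, and $x_k\rightharpoonup x^\star$ for some $x^\star\in S$.

In particular, this holds for Rule~\ref{rule:main} with any $\lambda_0>0$, any
summable $\omega_k\ge0$ and any $\varkappa\in(0,\frac12)$.
\end{theorem}

\begin{proof}
By \eqref{eq:bv}, $\lambda_k\to\lambda_\infty\in(0,\infty)$. Put
$d_k:=x_k-x_{k-1}$ and $e_k:=u_k-x_k$. For $k\ge1$, \eqref{eq:scheme} gives
\begin{equation}\label{eq:form}
u_k=2x_k-x_{k-1}-\beta_ke_{k-1},\qquad
n_k:=-d_k/\lambda_{k-1}-B(u_{k-1})\in N_C(x_k).
\end{equation}
Fix $z\in S$ and set
\[
b_k:=B(u_k)-B(z),\qquad
a_k:=n_k+B(z)=-d_k/\lambda_{k-1}-b_{k-1},\qquad
M_k:=\max_{0\le j\le k}\|u_j-z\|.
\]
The iterate
\begin{equation}\label{eq:average}
x_k=\tfrac12u_k+\tfrac{1-\beta_k}2\,x_{k-1}+\tfrac{\beta_k}2\,u_{k-1}
\end{equation}
is a convex combination and $x_0=u_0$, so $\|x_k-z\|\le M_k$ by induction. Hence
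\begin{equation}\label{eq:size}
\|d_k\|,\ \|e_k\|\le2M_k,\qquad \|b_k\|\le LM_k,\qquad
\|a_k\|\le(2/\lambda_{k-1}+L)M_k .
\end{equation}

\medskip\noindent\emph{Step 1 (recursion for the evaluation points).}
For $k\ge1$ define
\[
q_k:=\lambda_k(b_k-b_{k-1}),\qquad w_k:=u_k-q_k,\qquad
v_k:=b_{k+1}+2a_{k+1}-a_k .
\]
The formulas for $u_k$ and $a_k$ give, respectively,
\begin{align*}
w_{k+1}-w_k&=2d_{k+1}-d_k-\lambda_{k+1}(b_{k+1}-b_k)+q_k
+\beta_ke_{k-1}-\beta_{k+1}e_k,\\
\lambda_kv_k&=-2d_{k+1}+\tfrac{\lambda_k}{\lambda_{k-1}}\,d_k
+\lambda_k(b_{k+1}-b_k)-q_k .
\end{align*}
Adding them yields the general form of \eqref{eq:idea}:
\begin{equation}\label{eq:rec}
\begin{gathered}
w_{k+1}-w_k=-\lambda_kv_k+\xi_k,\\
\xi_k:=\tfrac{\lambda_k-\lambda_{k-1}}{\lambda_{k-1}}\,d_k
-(\lambda_{k+1}-\lambda_k)(b_{k+1}-b_k)+\beta_ke_{k-1}-\beta_{k+1}e_k .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2 (monotonicity).}
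Since $B$ and $N_C$ are monotone and $-B(z)\in N_C(z)$,
\[
\inner{b_{k+1}}{u_{k+1}-z}\ge0,\qquad
h_k:=\inner{a_k}{x_k-z}\ge0,\qquad
\inner{a_{k+1}-a_k}{x_{k+1}-x_k}\ge0 .
\]
By \eqref{eq:form}, $u_{k+1}-z=2(x_{k+1}-z)-(x_k-z)-\beta_{k+1}e_k$. So
Lemma~\ref{lem:reflect} gives
\[
\inner{v_k}{u_{k+1}-z}\ \ge\ \inner{2a_{k+1}-a_k}{u_{k+1}-z}
\ \ge\ 2h_{k+1}-h_k-\beta_{k+1}\inner{2a_{k+1}-a_k}{e_k}.
\]
Combine this with \eqref{eq:rec}, and bound the last inner product and
$\inner{\xi_k}{u_{k+1}-z}$ by Cauchy--Schwarz and \eqref{eq:size}. We obtain
\begin{equation}\label{eq:key}
2\inner{w_{k+1}-w_k}{u_{k+1}-z}\ \le\
2\lambda_kh_k-4\lambda_kh_{k+1}+\epsilon_kM_{k+1}^2,
\end{equation}
where
\[
\epsilon_k:=K\bigl(\beta_k+\beta_{k+1}+|\lambda_k-\lambda_{k-1}|
+|\lambda_{k+1}-\lambda_k|\bigr)
\]
and $K$ depends only on $L$, $\inf_j\lambda_j$ and $\sup_j\lambda_j$. By
hypothesis $\sum_k\epsilon_k<\infty$.

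\medskip\noindent\emph{Step 3 (energy inequality).}
Let $V_k:=\|w_k-z\|^2+\|q_k\|^2$. Expanding $\|w_{k+1}-z\|^2$ and $\|w_k-z\|^2$
around $u_{k+1}$ gives
\[
V_{k+1}-V_k=2\inner{w_{k+1}-w_k}{u_{k+1}-z}+2\|q_{k+1}\|^2
-\bigl(\|u_{k+1}-w_k\|^2+\|w_k-u_k\|^2\bigr).
\]
The sum in parentheses is at least $\frac12\|u_{k+1}-u_k\|^2$, and
$\|q_{k+1}\|\le\varkappa\|u_{k+1}-u_k\|$ by \eqref{eq:secant}. Choose $N\ge1$
such that $\sum_{k\ge N}\epsilon_k\le\frac14$ and
$4\lambda_k-2\lambda_{k+1}\ge\lambda_\infty$ for $k\ge N$. By \eqref{eq:key},
the energy $E_k:=V_k+2\lambda_kh_k\ge0$ satisfies
\begin{equation}\label{eq:energy}
E_{k+1}+\bigl(\tfrac12-2\varkappa^2\bigr)\|u_{k+1}-u_k\|^2
+\lambda_\infty h_{k+1}\ \le\ E_k+\epsilon_kM_{k+1}^2\qquad(k\ge N).
\end{equation}

\medskip\noindent\emph{Step 4 (boundedness and vanishing increments).}
For $N\le j\le m$, summing \eqref{eq:energy} gives
\[
\|u_j-z\|^2\le2V_j\le2E_j\le2E_N+\tfrac12M_m^2 .
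\]
Thus $M_m^2\le M_N^2+2E_N+\frac12M_m^2$, and $M:=\sup_mM_m$ is finite. The
nonnegative sequence $E_k+M^2\sum_{j\ge k}\epsilon_j$ is then nonincreasing for
$k\ge N$, so $E_k$ converges. Now \eqref{eq:energy} forces $h_k\to0$ and
$u_{k+1}-u_k\to0$. Therefore $q_k\to0$, and $\|u_k-z\|$ converges.

By \eqref{eq:average}, $2e_k=u_k-u_{k-1}+(1-\beta_k)e_{k-1}$, so
$2\limsup_k\|e_k\|\le\limsup_k\|e_k\|<\infty$. Hence $e_k\to0$ and
$d_k=e_k+\beta_ke_{k-1}\to0$. It follows that $\|x_k-z\|$ converges, and this
holds for every $z\in S$.

\medskip\noindent\emph{Step 5 (the weak limit).}
Since $B$ is Lipschitz, Step~4 gives
$n_k+B(x_k)=-d_k/\lambda_{k-1}+B(x_k)-B(u_{k-1})\to0$. For $y\in C$,
monotonicity of $B$ and $n_k\in N_C(x_k)$ yield
\[
\inner{B(y)}{y-x_k}\ \ge\ \inner{B(x_k)+n_k}{y-x_k}\ \longrightarrow\ 0 .
\]
So each weak cluster point $\bar x$ of $(x_k)$, which lies in $C$, satisfies
$\inner{B(y)}{y-\bar x}\ge0$ for all $y\in C$. Take $y=\bar x+t(x-\bar x)$ with
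$x\in C$, divide by $t$ and let $t\downarrow0$ to get $\bar x\in S$.

If $\bar x$ and $\tilde x$ are weak cluster points, then
$\|x_k-\bar x\|^2-\|x_k-\tilde x\|^2$ converges by Step~4, and hence so does
$\inner{x_k}{\bar x-\tilde x}$. Its limit equals both
$\inner{\bar x}{\bar x-\tilde x}$ and $\inner{\tilde x}{\bar x-\tilde x}$, so
$\bar x=\tilde x$. The bounded sequence $(x_k)$ therefore converges weakly to a
point of $S$. The last assertion of the theorem follows from
Proposition~\ref{prop:rule}.
\end{proof}

\begin{remark}[prescribed steps]\label{rem:constant}
If $L\sup_k\lambda_k<\frac12$, then \eqref{eq:secant} holds with
$\varkappa=L\sup_k\lambda_k$. Theorem~\ref{thm:main} thus covers every constant
step $\lambda\in(0,\frac1{2L})$, whether or not $C$ is bounded. Besides
Theorem~8.5 of \cite{shehu}, it contains Theorems~4.1, 6.1 and~8.4,
Corollary~5.4, and the convergence statement of Theorem~5.5 of that paper.
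\end{remark}

\section{Extension to monotone inclusions}\label{sec:ext}
\begin{corollary}[resolvents in place of projections]\label{cor:incl}
Let $A\colon\HH\rightrightarrows\HH$ be maximally monotone.
Theorem~\ref{thm:main} remains true, for any $u_0=x_0\in\HH$, if $P_C$ is
replaced by $(I+\lambda_kA)^{-1}$ and $S$ by $(A+B)^{-1}(0)$.
\end{corollary}
\begin{proof}
Steps 1--4 use only that $n_k\in A(x_k)$, that $-B(z)\in A(z)$, and that $A$ is
monotone. In Step~5 we have $(A+B)(x_k)\ni n_k+B(x_k)\to0$. The sum of a
maximally monotone operator and an everywhere defined continuous monotone
operator is maximally monotone, so its graph is sequentially closed in the
weak$\times$strong topology \cite[Chapters~20 and~25]{bc}. Every weak cluster
point is therefore a zero of $A+B$. The uniqueness argument is unchanged.
\end{proof}

For $\beta_k\equiv0$ and a constant step, this extends the range of
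\cite{cevhervu} to $\lambda L<\frac12$. Taking $A$ to be a subdifferential
answers the question in \cite[Section~1.1]{chang}.

\begin{example}[failure at $\varkappa=\frac12$, after \cite{shehusharp}]
\label{ex:sharp}
On $\mathbb R^2\cong\mathbb C$ let $A$ and $B$ both be multiplication by $i$,
and let $\beta_k\equiv0$. Rule~\ref{rule:main} with
$\lambda_0=\varkappa=\frac12$ gives $\lambda_k\equiv\frac12$. With
$x_{-1}:=x_0$, the iteration reads $(2+i)x_{k+1}=(2-2i)x_k+ix_{k-1}$. Hence
$t_k:=(2+i)x_k-x_{k-1}$ satisfies $t_{k+1}=-it_k$ and $t_0=(1+i)x_0$. If
$x_0\ne0$, then $(t_k)$ does not converge, so neither does $(x_k)$.
\end{example}

\section{Discussion and open problems}\label{sec:discussion}
\paragraph{Comparison with the original proof.}
The step-size rule controls $B$ in terms of $\|u_k-u_{k-1}\|$. An energy built
on $\|x_k-z\|^2$, as in \cite{malitsky,shehu}, dissipates other quantities,
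namely $\|d_k\|^2$ and $\|d_{k+1}-d_k\|^2$. Passing from one to the other takes
weighted Young inequalities. In the presence of the filter, these lead to the
three coefficient budgets of \cite[Appendix~A]{shehu}. In \eqref{eq:energy} the
dissipated quantity is $\|u_{k+1}-u_k\|^2$ itself, and that part of the argument
disappears. The ending is also shorter. Since $E_k\ge\frac12\|u_k-z\|^2$, no
Gronwall lemma with a linear term is needed. Since $h_k\to0$, Opial's argument
applies in its ordinary form.

\paragraph{Limitations.}
We have treated weak convergence only, and not the rate estimates or the
separation theorem of \cite{shehu}. The operator $A$ in Example~\ref{ex:sharp}
is not a normal cone, so the example does not show that $\frac12$ is optimal for
variational inequalities. For these, Remark~\ref{rem:constant} and the rotation
in \cite[Example~10.1]{shehu} place the threshold for $\lambda L$ in
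$[\frac12,\frac1{\sqrt3}]$. We do not determine its value.

\section{Conclusion}
Seen from its evaluation points, the filtered reflected gradient method is a
perturbed forward--reflected--backward method. The single inequality
\eqref{eq:energy} then gives weak convergence for constant, prescribed and
adaptive steps whenever $\varkappa<\frac12$.

\begin{thebibliography}{99}
\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{bot} R.~I. Bo\c t, D.-K. Nguyen and C.~Zong, Fast reflected
forward-backward algorithm: achieving fast convergence rates for convex
optimization with linear cone constraints, arXiv:2412.11505, 2024.

\bibitem{cevhervu} V.~Cevher and B.~C. V\~u, A reflected forward-backward
splitting method for monotone inclusions involving Lipschitzian operators,
\emph{Set-Valued Var. Anal.} 29 (2021), 163--174.

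\bibitem{chang} X.~Chang, J.~Li and J.~Yang, Averaged proximal reflected
gradient method for monotone variational inequalities, arXiv:2609.06409, 2026.

\bibitem{li} J.~Li, D.~Sun, H.~Wang, L.~Zhang and W.~Zhao, Accelerated reflected
splitting with degenerate preconditioning for monotone inclusions,
arXiv:2611.36293, 2026.

\bibitem{mainge} P.-E. Maing\'e and M.~L. Gobinddass, Convergence of one-step
projected gradient methods for variational inequalities, \emph{J. Optim. Theory
Appl.} 171 (2016), 146--168.

\bibitem{malitsky} Y.~Malitsky, Projected reflected gradient methods for
monotone variational inequalities, \emph{SIAM J. Optim.} 25 (2015), 502--520.

\bibitem{malitskytam} Y.~Malitsky and M.~K. Tam, A forward-backward splitting
method for monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30
(2020), 1451--1472.

\bibitem{minty} G.~J. Minty, Monotone (nonlinear) operators in Hilbert space,
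\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{opial} Z.~Opial, Weak convergence of the sequence of successive
approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73
(1967), 591--597.

\bibitem{shehu} Y.~Shehu, A parameter-free adaptive reflected gradient method
for monotone variational inequalities, arXiv:2609.18355, 2026.

\bibitem{shehusharp} Y.~Shehu, The sharp step-size constant for one-call
reflection splittings on monotone inclusions, arXiv:2609.18373, 2026.

\bibitem{tseng} P.~Tseng, A modified forward-backward splitting method for
maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\bibitem{yangliu} J.~Yang and H.~Liu, A modified projected gradient method for
monotone variational inequalities, \emph{J. Optim. Theory Appl.} 179 (2018),
197--211.
\end{thebibliography}

\end{document}
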